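# The Sample Complexity of Diagnosing Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction model may degrade because the covariates $X$ have shifted or because the relationship $Y\mid X$ has. We determine how much data it takes to tell which. Suppose there are $n$ training and $m\le n$ target observations, the loss is bounded, the conditional risks are $\beta$-Hölder on $[0,1]^d$, and the covariate distributions are arbitrary. The smallest performance drop at which a pure $X$ shift can be told from a pure $Y\mid X$ shift is of order
$$m^{-1/2}+(n+m\sqrt n)^{-\beta/d}.$$
This is sharp up to constants if $\beta>d/4$ or $n\log^6n\le m^2$, and up to a logarithmic factor otherwise. For $n=m$, the parametric rate is attainable exactly when $\beta\ge d/3$, whereas estimating the $Y\mid X$ term at that rate requires $\beta\ge d/2$. For risks that are linear in any $k$ features, $O(k^{2/3})$ observations decide the cause of a fixed drop, while estimation can require nearly $k$. The upper bounds come from finite-sample confidence intervals that also cover under mixed shifts, without overlap or a correct domain classifier. For $\beta<d/2$, we find the best length of such intervals, up to logarithms, at every level of bounded covariate imbalance.

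## 1 Introduction

The right response to a drop in model performance depends on its cause. After a shift in $X$, reweighting the existing data may be enough. After a shift in $Y\mid X$, new labels or features are usually needed. Cai, Namkoong and Yadlowsky [6] introduced DISDE to support this decision. Their method reweights the training and target data to a *shared distribution* of covariates using a domain classifier, and attributes the remaining difference in loss to $Y\mid X$ shift.

A premise of that work is that a diagnosis can be useful when there is too little target data to train a new model. Its theory does not address this premise. It assumes strict overlap and an accurately estimated classifier, and if the classifier misses some covariate shift, the effect of that shift is reported as $Y\mid X$ shift. This leaves two questions. How much data does *any* diagnosis need? And how precise can an attribution be when the classifier must be checked from the data?

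We answer both for smooth risks and for risks that are linear in given features. The first question can be posed without choosing a decomposition: performance fell by at least $\varepsilon$, only one type of shift occurred, and we must say which. Every useful attribution method has to solve this problem, so a lower bound for it applies to all of them.

Deciding the cause turns out to be polynomially cheaper than estimating the decomposition. To rule out $X$ shift, one need not learn the conditional risk at fine scales. It suffices to learn it at coarse scales and to certify that the covariates are balanced at the remaining ones. The certificate is computed from pairs of observations, and it reaches an effective sample size of $m\sqrt n$.

The contributions are:

- A confidence interval for the effect of $X$ shift, built from any bounded feature map that approximates the risk. It covers for all covariate distributions and uses no target labels (Theorem 1).
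- Upper and lower bounds for deciding the cause and for the length of valid intervals. They match up to logarithms for all $n\ge m$, and the bounds for deciding match up to constants in most Hölder regimes (Theorems 2 and 3).
- A polynomial separation between deciding the cause and estimating the DISDE terms (Proposition 1).
- Intervals for all three terms, over the shared distribution defined by a given classifier, that remain valid when the classifier is wrong (Corollary 1).

Related work, including the sources of our techniques, is discussed in Section 5.

## 2 Attributing the performance degradation

Fix a prediction model and let $L\in[0,1]$ be its loss. We observe independent samples of $(X,L)$, of size $n$ from the training distribution $P$ and of size $m$ from the target distribution $Q$, where $n\ge m\ge2$. Write
$$R_P(x)=\mathbb E_P[L\mid X=x],\qquad R_Q(x)=\mathbb E_Q[L\mid X=x].$$
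A *risk model* $\mathcal R$ is a set of measurable functions $\mathcal X\to[0,1]$. A pair $(P,Q)$ is *in the model* if it comes with versions $R_P,R_Q\in\mathcal R$. Nothing is assumed about $P_X$ and $Q_X$. The drop in performance is
$$\Delta=\mathbb E_QL-\mathbb E_PL=\underbrace{\int R_P\,d(Q_X-P_X)}_{\Delta_X}+\int(R_Q-R_P)\,dQ_X. \tag{1}$$

### 2.1 Deciding and certifying

A pair is a *pure $X$ shift* if $R_P=R_Q$, and a *pure $Y\mid X$ shift* if $P_X=Q_X$.

**Definition 1.** The *diagnosis threshold* $\varepsilon^*$ is the infimum of the $\varepsilon>0$ for which some test names the correct type, with probability at least $0.9$, at every pure shift in the model with $\Delta\ge\varepsilon$.

For mixed shifts we ask for an interval. It is *honest* if it contains $\Delta_X$ with probability at least $0.95$ at every pair in the model, for every admissible version of $R_P$. An honest interval must be wide when the target lies far from the training data. The question is how short it can be when the covariates are nearly balanced. For $\chi\in[0,1]$, call a pair *$\chi$-balanced* if
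$$dQ_X=(1+h)\,dP_X,\qquad |h|\le1,\qquad \int h^2\,dP_X\le\chi^2. \tag{2}$$

**Definition 2.** $W^*(\chi)$ is the infimum, over honest intervals, of the largest expected length at a $\chi$-balanced pair in the model.

Balance enters only the length requirement, and coverage must hold without it. The two definitions are related by
$$\varepsilon^*\le20\,W^*(0)\le 20\,W^*(\chi). \tag{3}$$
To see this, report $X$ shift when the interval meets $[\varepsilon,\infty)$. Under pure $X$ shift, coverage makes this correct. Under pure $Y\mid X$ shift we have $\Delta_X=0$, so an error requires a coverage failure or a length of at least $\varepsilon$. Markov's inequality bounds the latter probability.

### 2.2 Generalization to other shared distributions

Given a shared distribution $S$, put $\theta_P=\mathbb E_SR_P$ and $\theta_Q=\mathbb E_SR_Q$. DISDE writes
$$\Delta=(\theta_P-\mathbb E_PL)+(\theta_Q-\theta_P)+(\mathbb E_QL-\theta_Q). \tag{4}$$
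The middle term is the $Y\mid X$ term. The default $S$ in [6] has density proportional to $pq/(p+q)$, where $p,q$ are the covariate densities.

Let $w_P,w_Q:\mathcal X\to[0,1]$ be fixed weights, for example learned on separate data, and take
$$dS=w_Q\,dQ_X/\tau,\qquad \tau=\mathbb E_Qw_Q>0. \tag{5}$$
A domain classifier $\tilde\pi$ gives $w_P=\tilde\pi$ and $w_Q=1-\tilde\pi$. If $\tilde\pi=q/(p+q)$, then $w_PP_X=w_QQ_X$ and (5) is the default shared distribution. For any weights,
$$\tau\theta_Q=\mathbb E_Q[w_QL],\qquad \tau\theta_P=\mathbb E_P[w_PL]+\int R_P\,(w_Q\,dQ_X-w_P\,dP_X). \tag{6}$$
The last integral is the error made by trusting the classifier. It is $\Delta_X$ for the weighted distributions, so it suffices to study (1).

## 3 Estimation

Here and in Appendix A we assume that there are $2n$ training observations $(X_i,L_i)$. Halving both sample sizes changes our rates only by constants. The target covariates are $\tilde X_1,\dots,\tilde X_m$.

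**Assumption 1.** There is a known map $\phi$ into a separable Hilbert space of dimension $k\le\infty$, with $\|\phi(x)\|\le1$, and known constants $a,B$, such that
$$\sup_x|R_P(x)-\langle v,\phi(x)\rangle|\le a\quad\text{for some }v\text{ with }\|v\|\le B.$$

Let $\mu=\mathbb E_Q\phi-\mathbb E_P\phi$ and $A=(I+\sum_{i\le n}\phi(X_i)\phi(X_i)^\top)^{-1}$. Ridge regression recovers $v$ except for the component $Av$, which contributes $\langle\mu,Av\rangle$ to $\Delta_X$. We bound this contribution by $BD$, where $D^2=\langle\mu,A\mu\rangle$. The quantity $D^2$ measures imbalance in the directions that the training labels leave undetermined. It involves no labels and has an unbiased estimate.

> **Algorithm 1: Regress, then certify the remaining imbalance**
>
> 1. Compute $\hat v=A\sum_{i\le n}\phi(X_i)L_i$.
> 2. Let $\psi_j=\phi(\tilde X_j)-\phi(X_{n+j})$ for $j\le m$, with mean $\bar\psi$. Set $\hat\Delta_X=\langle\bar\psi,\hat v\rangle$.
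> 3. Let $U$ and $V$ be the averages of $\langle\psi_j,A\psi_l\rangle$ and $\langle\psi_j,A\psi_l\rangle^2$ over $j\ne l$.
> 4. Return
> $$\hat\Delta_X\pm C_\alpha\Big\{a+m^{-1/2}+(1+B+a\sqrt n)\big(|U|+\sqrt V/m+m^{-2}\big)^{1/2}\Big\}.$$

When training data are very plentiful, it is better to bound the error at each target point separately. The second interval is of the bias-aware type [1, 11].

> **Algorithm 2: Bound the error pointwise**
>
> 1. From the training covariates, construct $\gamma(x)\in\mathbb R^{2n}$ and $b(x)$ such that $|R(x)-\sum_i\gamma_i(x)R(X_i)|\le b(x)$ for all $R\in\mathcal R$ (Appendices A.3 and A.4).
> 2. Let $\bar\gamma$ and $\bar b$ be their averages over the target sample, and let $\bar L$ be the mean training loss.
> 3. Return $\sum_i\bar\gamma_iL_i-\bar L\pm\{\bar b+C_\alpha(\|\bar\gamma\|+m^{-1/2})\}$.

## 4 Statistical properties

Constants $c,C$ and those hidden in $\lesssim$ depend only on $\beta$, $d$ and the confidence level. Upper bounds are proved in Appendix A and lower bounds in Appendix B. The lower bounds allow the use of target labels.

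**Theorem 1.** *Under Assumption 1, there is a constant $C_\alpha$, depending only on $\alpha$, for which Algorithm 1 covers $\Delta_X$ with probability at least $1-\alpha$ for all $P_X,Q_X$. At a $\chi$-balanced pair, its expected length is at most a constant times*
$$a+\frac1{\sqrt m}+(1+B+a\sqrt n)\Big(\frac\chi{\sqrt n}+\frac{(k\wedge n)^{1/4}}{\sqrt{nm}}+\frac1m\Big). \tag{7}$$

There is no condition on densities, eigenvalues or effective dimension.

The *Hölder model* consists of the functions $[0,1]^d\to[0,1]$ whose partial derivatives of order less than $\beta$ are bounded by one, those of order $\lceil\beta\rceil-1$ being $(\beta-\lceil\beta\rceil+1)$-Hölder with constant one. Put $s=\beta/d$.

**Theorem 2.** *In the Hölder model, for all $\beta>0$ and $n\ge m\ge2$,*
$$m^{-1/2}+(m\sqrt n+n\log^3n)^{-s}\ \lesssim\ \varepsilon^*\ \lesssim\ m^{-1/2}+(m\sqrt n+n)^{-s}. \tag{8}$$
*If $\beta<d/2$ and $\chi\in[0,1]$, then with $N=n/\min\{1,\chi^2+\sqrt n/m\}$,*
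$$m^{-1/2}+(N\log^3n)^{-s}\ \lesssim\ W^*(\chi)\ \lesssim\ m^{-1/2}+N^{-s}. \tag{9}$$

The two sides of (8) agree up to constants when $n\log^6n\le m^2$. They also agree when $\beta>d/4$, since then $n\log^6n>m^2$ implies $n^{-s}\lesssim m^{-1/2}$.

A *$k$-dimensional linear model* consists of the $[0,1]$-valued members of a $k$-dimensional space of functions. The *saturated model* contains all functions from a set of $k$ points to $[0,1]$.

**Theorem 3.** *Let*
$$r(\chi)=\min\Big\{1,\ \frac kn,\ \sqrt{\frac kn}\Big(\chi+\frac{(k\wedge n)^{1/4}}{\sqrt m}\Big)\Big\}.$$
*In every $k$-dimensional linear model,*
$$\varepsilon^*\lesssim m^{-1/2}+r(0),\qquad W^*(\chi)\lesssim m^{-1/2}+r(\chi).$$
*In the saturated model with $k\ge2$, the reverse inequalities hold with $r$ replaced by $r/\log^3n$. If $k\ge Cn\log^3n$, the reverse inequality for $\varepsilon^*$ holds without the logarithm.*

Estimating the decomposition is harder, even under strong overlap.

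**Proposition 1.** *Let $S$ be the default shared distribution and let $n\ge C$. For every estimator of $\theta_Q-\theta_P$, there is a pair in the model with $1/3\le dQ_X/dP_X\le2$ at which, with probability more than $0.1$, the error is at least*

- *$c\,(n\log^3n)^{-s}$ in the Hölder model;*
- *$c\min\{1,k/(n\log^3n)\}$ in the saturated model with $k\ge C$.*

Finally, the upper bounds carry over to the three-term decomposition.

**Corollary 1.** *Fix weights $w_P,w_Q$, define $S$ by (5), and fix $\chi\in[0,1]$. In the Hölder model with $\beta<d/2$, and in every linear model, there are intervals that jointly cover the three terms of (4) with probability at least $0.95$ at every pair in the model. If (2) holds for the measures $w_PP_X$ and $w_QQ_X$, their expected lengths are at most $C/\tau$ times the upper bound on $W^*(\chi)$ in Theorem 2 or 3.*

### 4.1 Interpreting the rates

**Deciding is cheaper than estimating.** Let $n=m$. The diagnosis threshold in the Hölder model is of order $n^{-1/2}+n^{-3\beta/(2d)}$, while estimation cannot beat $n^{-\beta/d}$ by more than a logarithmic factor. In any linear model, $O(k^{2/3})$ observations decide the cause of a fixed drop, and this order is necessary for a small fixed drop in the saturated model. At that sample size almost all coefficients of the risk can remain unknown.

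**Training data can replace target data.** If $n=m^\nu$ with $\nu\ge1$, then $\varepsilon^*\asymp m^{-1/2}$ if and only if
$$\beta\ge\frac{d}{\max\{2+\nu,\,2\nu\}}.$$
In this range, a target sample large enough to detect the drop is, up to a constant, large enough to decide its cause.

**Only training labels are needed.** Neither algorithm uses target labels. Training labels do matter. In the saturated model, a rule that sees only covariates must detect a total variation distance $\varepsilon$, which requires $m\gtrsim\sqrt k/\varepsilon^2$ [18]. For $n=m$ and $k=n^{2/3}$, such a rule needs a drop of order $n^{-1/3}$, while Theorem 3 gives $n^{-1/2}$.

**The classifier can be checked.** Let $n=m$ and $d/3\le\beta<d/2$, with $\tau$ bounded below. If the weights leave imbalance $\chi\lesssim n^{-1/4}$, Corollary 1 gives intervals of length $O(n^{-1/2})$. If they do not, the intervals still cover. For $\beta<d/3$, no method has both properties, even with constant weights.

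## 5 Discussion

The results give a precise form to the idea that a model can be diagnosed with less data than it takes to learn where it fails. The saving comes from certifying that covariates are balanced at a finer resolution than the data can estimate.

### 5.1 Related work

The decomposition (4) and its shared distribution are due to Cai et al. [6]. Zhang et al. [25] attribute changes in performance by Shapley values. Oda [17] separates the two shifts with a pair of discriminators, and Hu and Lei [15] test equality of conditional distributions using estimated density ratios. We are not aware of an earlier minimax analysis of Definition 1 or 2. Shah and Peters [21] show that the related problem of testing conditional independence needs structural assumptions.

The closest technical work is on testing equality of discrete distributions. The exponent $2/3$ and the use of heavy atoms to hide light ones come from [2, 8, 22], and the scale $m\sqrt n$ appears in Bhattacharya and Valiant [3]. Do Ba et al. [10] obtain the corresponding exponent for the earth mover's distance, which relates to our case $\beta=1$, $n=m$. For indicator features, multiplying by $A$ is the flattening device of Diakonikolas and Kane [9]. Lemma 1 extends it to arbitrary bounded features.

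Those lower bounds do not transfer directly, because labels carry additional information here. We remove that information by polynomial moment matching, in the manner of [7, 23]. Regularized kernel statistics like $U$ appear in [13, 14], and estimating a squared error to build honest confidence sets follows Robins and van der Vaart [20].

In causal inference, the last term of (1) is the average effect on the treated. The barrier $d/2$ for root-$n$ estimation goes back to Robins et al. [19], and Zeng et al. [24] study estimation with many discrete covariate values. Proposition 1 is an analogue of these results for the DISDE term. Gu et al. [12] give black-box estimation rates when the propensity score cannot be learned. Liu et al. [16] construct tests that can refute the coverage of a given interval.

Armstrong and Kolesár [1] construct intervals that are optimal conditionally on the covariates. Such intervals have length at least of order $n^{-s}$ even when $P_X=Q_X$ is uniform, because a Hölder function can vanish at every training point and have that height at most target points. Theorem 2 shows that unconditional coverage of the population term permits polynomially shorter intervals near balance.

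### 5.2 Limitations and future work

We have not closed the logarithmic gaps. The intervals require a valid risk model with known constants, and their length guarantee requires a weighted density ratio of at most two. We have not optimized constants or run experiments.

The $k^{2/3}$ bound does not extend to all nonlinear models described by about $k$ bits. For a nonconstant parity $g:\{0,1\}^k\to\{\pm1\}$, take covariate densities $1-g/2$ and $1+g/2$ and the common risk $1/2+g/4$. Compare this with uniform covariates and constant risks $3/8$ and $5/8$. Both have drop $1/4$. Each one-observation likelihood ratio has the form $1+g(x)c(L)$ with $|c|\le1$. By orthogonality, averaging over $g$ gives chi-squared divergence at most $2^{n+m}/(2^k-1)$, so order $k$ observations are needed. It remains open which nonlinear models admit a sublinear diagnosis.

## Appendix A. Proofs for the upper bounds

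The main tool is the following lemma, proved in Section A.2. Write $\kappa(x,x')=\langle\phi(x),A\phi(x')\rangle$.

**Lemma 1.** *Let $X_1,\dots,X_n,X,X'$ be i.i.d. from any distribution, and let $\phi$ have dimension $k$ and norm at most one. For every square-integrable $h$,*
$$\mathbb E\,\kappa(X,X')^2\le\frac{16(k\wedge n)}{n^2},\qquad \mathbb E[h(X)h(X')\kappa(X,X')]\le\frac{20\,\mathbb Eh(X)^2}{n}.$$

### A.1 Proof of Theorem 1

Condition on $X_1,\dots,X_n$. The vectors $\zeta_j=A^{1/2}\psi_j$ are i.i.d., with $\|\zeta_j\|\le2$ and $\|\mathbb E\zeta_j\|=D$. Let $\Gamma=\mathbb E\zeta_1\zeta_1^\top$ and let $G$ be its Hilbert–Schmidt norm. Then $\|\Gamma\|_{\rm op}\le G$ and $G^2=\mathbb E\langle\zeta_1,\zeta_2\rangle^2$.

**Error of the center.** Write $L_i=\langle v,\phi(X_i)\rangle+e_i+\xi_i$, where $|e_i|\le a$ and $\xi_i=L_i-R_P(X_i)$. Put $u=A^{1/2}(v-\sum_i\phi(X_i)e_i)$. Since $\sum_iA^{1/2}\phi(X_i)\phi(X_i)^\top A^{1/2}=I-A\preceq I$, we have $\|u\|\le B+a\sqrt n$. Also $v-\hat v=A^{1/2}u-A\sum_i\phi(X_i)\xi_i$. Hence
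$$\hat\Delta_X-\Delta_X=(\langle\mu,v\rangle-\Delta_X)+\langle\bar\psi-\mu,v\rangle-\langle\bar\zeta,u\rangle+\sum_{i\le n}\langle\bar\zeta,A^{1/2}\phi(X_i)\rangle\xi_i.$$
The second moments of the four terms are at most
$$4a^2,\qquad(1+2a)^2/m,\qquad\|u\|^2(D^2+G/m),\qquad\mathbb E\|\bar\zeta\|^2\le D^2+4/m.$$
So with probability at least $1-\alpha/2$,
$$|\hat\Delta_X-\Delta_X|\lesssim a+m^{-1/2}+(1+B+a\sqrt n)(D^2+G/m)^{1/2}. \tag{10}$$

**Bounding $D$ and $G$ from the data.** A U-statistic with symmetric kernel $f$ has variance at most $4\,\mathbb E(\mathbb E[f\mid\zeta_1])^2/m+4\,\mathbb Ef^2/m^2$ [5]. We have $\mathbb EU=D^2$ and $\mathbb EV=G^2$. Moreover,
$$\mathbb E\langle\zeta_1,\mathbb E\zeta_2\rangle^2\le D^2G,\qquad\mathbb E\langle\zeta_1,\Gamma\zeta_1\rangle^2\le4G^3,\qquad\mathbb E\langle\zeta_1,\zeta_2\rangle^4\le16G^2.$$
Therefore
$$\operatorname{sd}(U)\le2D\sqrt{G/m}+2G/m,\qquad\operatorname{sd}(V)\le4G^{3/2}/\sqrt m+8G/m. \tag{11}$$
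By Chebyshev's and Young's inequalities, with probability at least $1-\alpha/2$,
$$U\ge D^2/2-CG/m\quad\text{and}\quad V\ge G^2/2-C/m^2.$$
On this event $D^2+G/m\lesssim|U|+\sqrt V/m+m^{-2}$. Together with (10), this proves coverage.

**Length.** Remove the conditioning and assume (2). Then $\mu=\mathbb E_P[h\phi]$, so Lemma 1 gives $\mathbb ED^2\le20\chi^2/n$. The inner product $\langle\zeta_1,\zeta_2\rangle$ is a signed sum of four values of $\kappa$, and $Q_X\le2P_X$. So Lemma 1 also gives $\mathbb EG^2\lesssim(k\wedge n)/n^2$. By (11) and Jensen's inequality,
$$\mathbb E\big[|U|+\sqrt V/m\big]\lesssim\mathbb ED^2+\mathbb EG/m\lesssim\frac{\chi^2}n+\frac{\sqrt{k\wedge n}}{nm}.$$
Another use of Jensen's inequality gives (7). ∎

### A.2 Proof of Lemma 1

Take $n+2$ i.i.d. points with Gram matrix $M$, and let $H=I-(I+M)^{-1}$. Then $0\preceq H\preceq I$ and $\operatorname{rank}H\le k$. For $i\ne j$, compute $\kappa$ from the other $n$ points, and let $\kappa_{ij}$ be its value at points $i$ and $j$. By exchangeability, each expectation in the lemma is the expected average over ordered pairs $i\ne j$.

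By the Schur complement formula, the $\{i,j\}$ block of $I-H$ is $(I_2+T)^{-1}$. Here $T$ is the $2\times2$ matrix of values of this leave-two-out kernel. It is positive semidefinite with diagonal entries at most one, so $\det(I_2+T)\le4$. With $d_i=1-H_{ii}$, inversion gives
$$d_i\ge\tfrac12,\qquad d_id_j-H_{ij}^2\ge\tfrac14,\qquad\kappa_{ij}=\frac{H_{ij}}{d_id_j-H_{ij}^2}.$$
Thus $\sum_{i\ne j}\kappa_{ij}^2\le16\operatorname{tr}H^2\le16\,(k\wedge(n+2))$. Dividing by $(n+1)(n+2)$ proves the first bound.

The same formulas give $|\kappa_{ij}-H_{ij}/(d_id_j)|\le16|H_{ij}|^3\le16H_{ij}^2$. Let $h_i$ be the value of $h$ at point $i$. Since $0\preceq H\preceq I$,
$$\sum_{i\ne j}\frac{h_ih_jH_{ij}}{d_id_j}\le\sum_i\frac{h_i^2}{d_i^2}\le4\sum_ih_i^2,\qquad\sum_{i\ne j}|h_ih_j|H_{ij}^2\le\sum_ih_i^2(H^2)_{ii}\le\sum_ih_i^2.$$
Hence $\sum_{i\ne j}h_ih_j\kappa_{ij}\le20\sum_ih_i^2$, which proves the second bound. ∎

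### A.3 Weights for Algorithm 2

The error of the center in Algorithm 2 has three parts: a bias of at most $\bar b$, a conditionally centered term $\sum_i\bar\gamma_i\xi_i$ with variance at most $\|\bar\gamma\|^2$, and the errors of two bounded sample means. Chebyshev's inequality therefore gives coverage for all $P_X,Q_X$.

Let $\mathcal V$ be a function space of dimension $k$. Define
$$\ell(x)=\min\Big\{\|g\|^2:\ g\in\mathbb R^n,\ f(x)=\sum_{i\le n}g_if(X_i)\text{ for all }f\in\mathcal V\Big\},$$
with $\ell(x)=\infty$ if there is no such $g$. The least squares leverage of $x$ among $X_1,\dots,X_n,x$ is $\ell(x)/(1+\ell(x))$, and leverages sum to at most $k$. By exchangeability, an independent $X\sim P_X$ satisfies
$$\mathbb P(\ell(X)>1)\le\mathbb E[\ell(X)\wedge1]\le\frac{2k}{n+1}. \tag{12}$$

Let $\phi(x)\in\mathbb R^n$ be the minimizer if $\ell(x)\le1$, and zero otherwise. It has norm at most one and lies in a subspace of dimension at most $k$. Build $A$ and $\kappa$ from this $\phi$ and the *second* half of the training sample, and put
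$$\gamma(x)=\Big(A\phi(x),\ \big(\kappa(X_i,x)\big)_{n<i\le2n}\Big).$$
From $A^{-1}=I+\sum_{i>n}\phi(X_i)\phi(X_i)^\top$ we obtain
$$\langle\gamma(x),\gamma(x')\rangle=\kappa(x,x'),\qquad\sum_{i\le2n}\gamma_i(x)f(X_i)=f(x)\quad(f\in\mathcal V,\ \ell(x)\le1). \tag{13}$$
In particular $\|\gamma(x)\|^2\le\ell(x)\wedge1$. Lemma 1 applies to $\kappa$ conditionally on the first half.

### A.4 Upper bounds in Theorems 2 and 3

By (3), it suffices to bound $W^*(\chi)$. Lengths below are computed under (2), so $Q_X\le2P_X$.

**Linear models.** Let $\mathcal V$ be the span of $\mathcal R$. In Algorithm 2, take the weights above and $b(x)=\mathbf 1\{\ell(x)>1\}$. Then $\mathbb E\bar b\le4k/n$ by (12). By (13) and Lemma 1 applied to $1+h$, we have $\mathbb E\|\bar\gamma\|^2\le1/m+80/n$. Comparing also with the trivial interval,
$$W^*(\chi)\lesssim m^{-1/2}+(k\wedge n)/n. \tag{14}$$

John's theorem [4] provides a Euclidean norm on $\mathcal V$ with $\|f\|_\infty\le\|f\|\le\sqrt k\|f\|_\infty$. Let $\phi(x)$ represent evaluation at $x$. Then Assumption 1 holds with $a=0$ and $B=\sqrt k$. If $n\le m\sqrt{k\wedge n}$, the term $1/m$ in (7) is dominated by the one before it, and (7) gives the third entry of $r(\chi)$. Otherwise that entry is at least $(k\wedge n)/n$, and (14) suffices.

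**Hölder model with $\beta<d/2$ and $n\le m^2$.** Let $\mathcal V_l$ be the space of functions that are polynomials of degree less than $\beta$ on each dyadic cube of side $2^{-l}$. Taylor expansion gives $T_lR\in\mathcal V_l$ with $\|R-T_lR\|_\infty\lesssim2^{-l\beta}$. Set $T_{-1}R=0$.

Let $\phi_l(x)$ list the rescaled monomials of the cube containing $x$, with zeros for other cubes, divided by a constant so that $\|\phi_l\|\le1$. Norms on polynomials of fixed degree are equivalent, so
$$T_lR-T_{l-1}R=\langle v_l,\phi_l\rangle,\qquad\|v_l\|\lesssim B_l:=2^{l(d/2-\beta)}.$$
Choose $J$ with $2^{Jd}\asymp N$, and let $B_+=\sum_{l\le J}B_l\lesssim N^{1/2-s}$. Take
$$\phi=\bigoplus_{l\le J}\sqrt{B_l/B_+}\,\phi_l,\qquad v=\bigoplus_{l\le J}\sqrt{B_+/B_l}\,v_l.$$
Then Assumption 1 holds with $a\lesssim N^{-s}$ and $B\lesssim N^{1/2-s}$. Since $n\le m^2$, the last factor in (7) is $O(N^{-1/2})$. Since $N\ge n$, the whole bound is $O(m^{-1/2}+N^{-s})$.

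**Hölder model with $\beta<d/2$ and $n>m^2$.** Now $N=n$. Choose $2^{Jd}\asymp n$, and construct $\ell_l$ and $\gamma^{(l)}$ from each $\mathcal V_l$, $l\le J$. At $x$, use the largest $l$ with $\ell_l(x)\le1$, and set
$$\gamma(x)=\gamma^{(l)}(x),\qquad b(x)=C2^{-l\beta}\big(1+\|\gamma^{(l)}(x)\|_1\big).$$
This bound is valid by (13). If there is no such $l$, set $\gamma(x)=0$ and $b(x)=1$. By (12), this happens with probability $O(1/n)$. Level $l$ is used with probability $O(2^{ld}/n)$: for $l<J$ apply (12) at level $l+1$, and for $l=J$ the bound is trivial.

We claim that $\mathbb E\|\gamma^{(l)}(X)\|_1^2\lesssim1$. The weights are supported on the cube containing $X$. Condition on that cube, and let $n_1,n_2$ count its points in the two halves of the training sample. Then $\|\gamma^{(l)}(X)\|_1^2\le(n_1+n_2)(\ell_l(X)\wedge1)$. Applying (12) within the cube bounds the expectation by $C\,\mathbb E[(n_1+n_2)/(n_1+1)]$. This is at most $2C$, because $n_1,n_2$ are independent with the same binomial law. By Cauchy–Schwarz,
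$$\mathbb E\bar b\lesssim n^{-1}+\sum_{l\le J}2^{-l\beta}(2^{ld}/n)^{1/2}\lesssim n^{-s}.$$

Let $\bar\gamma_l$ be the contribution to $\bar\gamma$ from target points that use level $l$. Separate the diagonal terms of $\|\bar\gamma_l\|^2$, and bound the others by Cauchy–Schwarz and the first part of Lemma 1:
$$\mathbb E\|\bar\gamma_l\|^2\lesssim\frac{2^{ld}}{nm}+\frac{2^{ld/2}}n.$$
Summing square roots gives $\mathbb E\|\bar\gamma\|\lesssim m^{-1/2}+n^{-1/4}\lesssim m^{-1/2}$. This completes the upper bound in (9).

At $\chi=0$ we have $N=\max\{n,m\sqrt n\}$, which gives the upper bound in (8) for $\beta<d/2$. For larger $\beta$, the approximation bounds also hold with exponent $d/3$, and $(m\sqrt n)^{-1/3}\le m^{-1/2}$. ∎

### A.5 Proof of Corollary 1

Keep each training observation with probability $w_P(X)$ and each target observation with probability $w_Q(X)$. Replace the others by a dummy point at which the loss, all risks, all features and $b$ are zero. For this pair, $\Delta_X$ is the integral in (6). The proofs above use (2) only to integrate functions that vanish at the dummy point. They therefore give an interval for this integral, at any fixed level, with the stated expected length.

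The other expectations in (4)–(6) are means of bounded observations. So, simultaneously with probability $0.95$, we estimate $\tau$, $\mathbb E_PL$ and $\mathbb E_QL$ within $Cm^{-1/2}$, and each $\tau\theta_g$, $g\in\{P,Q\}$, by some $\hat T_g$ within a computed radius $W$. Report
$$\{\theta\in[0,1]:|\hat T_g-\theta\hat\tau|\le W+Cm^{-1/2}\}.$$
This set contains $\theta_g$ on the same event. Since $\mathbb P(\hat\tau<\tau/2)\le4/(m\tau)$, its expected length is $O((\mathbb EW+m^{-1/2})/\tau)$. Differences of these intervals cover the three terms. ∎

## Appendix B. Proofs for the lower bounds

Losses are binary, and we write $y=2L-1$. The constructions combine two types of covariate point. Each has a sign $\sigma\in\{\pm1\}$, an amplitude $|z|\le1/2$, and training risk $1/2+\rho\sigma$, where $0<\rho\le1/8$.

| Type | Relative target mass | Target risk | Relative target mass of label $y$ |
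|---|---|---|---|
| X | $1+z\sigma$ | $1/2+\rho\sigma$ | $\{1+2\rho(\sigma+z)y+z\sigma\}/2$ |
| Y | $1$ | $1/2+\rho(\sigma+z)$ | $\{1+2\rho(\sigma+z)y\}/2$ |

First take $P_X$ uniform on two points with opposite signs, with $\rho$ a small constant. Giving both points type X, or both type Y, produces pure shifts with the same $P$ and drop $\rho z$. The two target laws have chi-squared divergence at most $2z^2$. Choosing $z=c/\sqrt m$ proves that
$$\varepsilon^*\gtrsim m^{-1/2} \tag{15}$$
in the Hölder and saturated models. The remaining bounds come from the next lemma.

**Lemma 2.** *Suppose there are distinct points $x_0,\dots,x_k$ on which $\mathcal R$ realizes every vector in $\{1/2\}\times[1/2-2\rho,1/2+2\rho]^k$. Let $n,k\ge C$ and $K=\lceil\log n\rceil$. Take*
$$0<t\le\min\{n/k,\ 1/(4K^3)\},\qquad0<\delta\le1/2,\qquad\eta=\rho\delta kt/n.$$

*(a) If $kt^3\delta^4m^2/n^2\le c$, then $\varepsilon^*\ge c\eta$.*

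*(b) If $\delta^2K^2kt^2/n\le c\chi^2$, then $W^*(\chi)\ge c\eta$.*

*(c) The conclusion of Proposition 1 holds with error $c\eta$.*

### B.1 Deduction of the theorems

By (3) and (15), we may assume that $n$ is large, and in the saturated model that $k$ is large.

In the Hölder model, add smooth bumps with disjoint supports of width $ck^{-1/d}$ to the constant $1/2$. This verifies the hypothesis of Lemma 2 with $\rho\asymp k^{-s}$. Set $t=n/k$ and $\delta=1/2$, so that $\eta\asymp k^{-s}$.

- Part (a) with $k=\lceil C(m\sqrt n+nK^3)\rceil$ gives (8).
- For $\chi>0$, part (b) with $k=\lceil CnK^3/\chi^2\rceil$ gives $W^*(\chi)\gtrsim(nK^3/\chi^2)^{-s}$. Since $N\asymp\min\{n/\chi^2,\ n+m\sqrt n\}$, this bound, (8) and (3) give (9).
- Part (c) with $k=4nK^3$ gives the first claim of Proposition 1.

In the saturated model, reserve one point as $x_0$, which changes $k$ by at most a factor of two. Set $\rho=1/8$ and $t=H/k$, where $H=\min\{n,k/(4K^3)\}$. The largest values of $\delta$ permitted in (a) and (b) give
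$$\varepsilon^*\gtrsim\min\Big\{\frac Hn,\ \frac{\sqrt k\,H^{1/4}}{\sqrt{nm}}\Big\},\qquad W^*(\chi)\gtrsim\min\Big\{\frac Hn,\ \frac\chi K\sqrt{\frac kn}\Big\}.$$
We have $H\gtrsim(k\wedge n)/K^3$, and $H=n$ when $k\ge4nK^3$. With (3) and (15), this proves the lower bounds in Theorem 3. Part (c) with $\delta=1/2$ gives the second claim of Proposition 1. ∎

### B.2 Proof of Lemma 2

**Step 1: Poisson sampling.** Let $r=m/n$. Give each $x_i$, $i\ge1$, an intensity $\lambda_i\in(0,1]$, an amplitude $z_i$, a type, and an independent uniform sign $\sigma_i$. The number of training observations at $x_i$ is Poisson with mean $\lambda_i$. The number of target observations is Poisson with mean $r\lambda_i$ times the relative target mass in the table. At $x_0$, the means are $100n$ and $100m$, and both risks are $1/2$.

Normalizing these intensities defines a pair in the model. With probability at least $0.98$, there are at least $n$ training and $m$ target observations. Random subsets of these sizes are then i.i.d. samples from $P$ and $Q$.

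The data at one point consist of $u$ ordered training labels $y_i$ and $v$ ordered target labels $y'_j$. Call this outcome $\omega$, and put $b_\omega=r^v/(u!\,v!\,2^{u+v})$. With $\iota=1$ for type X and $\iota=0$ for type Y, its probability is
$$F_\iota(\lambda,z;\omega)=b_\omega\lambda^{u+v}\,\mathbb E_\sigma\Big[e^{-\lambda(1+r+\iota rz\sigma)}\prod_{i\le u}(1+2\rho\sigma y_i)\prod_{j\le v}\{1+2\rho(\sigma+z)y'_j+\iota z\sigma\}\Big].$$
Let $F=F_1-F_0$. We need three facts.

*(F1)* $F(\lambda,0;\omega)=0$, and the coefficients of $\lambda^0$ and $\lambda^1$ in $F$ vanish. Only outcomes with $u+v\le1$ need checking, and for them this follows from $\mathbb E\sigma=0$.

*(F2)* For complex $|z|\le1$, the absolute values of the coefficients of $\lambda^l$ in $F$ sum over $\omega$ to at most $2\cdot7^l/l!$. Indeed, the exponential is majorized coefficientwise by $e^{3\lambda}$, each training factor has modulus at most $5/4$, and each target factor has modulus at most $5/2$. By Cauchy's formula, the same bound holds for $\partial_zF$ at $z=0$.

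*(F3)* For real $|z|\le1/2$ and $\lambda\le1$,
$$|\partial_z^2F_\iota|\le b_\omega\lambda^{u+v}3^{u+v}\{(\lambda r)^2+2v\lambda r+v(v-1)\}\le b_\omega\,\lambda^2r^{(2-v)_+}3^{u+v}(v+1)^2.$$
This holds because each derivative falls either on the exponential or on a target factor.

**Step 2: Interpolation weights.** For $1\le j\le K$, let $t_j=j^2/K^2$ and
$$c_j=\frac t{t_j}\prod_{l\ne j,\ 1\le l\le K}\frac{t_l-t}{t_l-t_j}.$$
By Lagrange interpolation at $0,t_1,\dots,t_K$, the functional $\mathcal Lg=g(t)-\sum_jc_jg(t_j)$ annihilates $\lambda,\dots,\lambda^K$. Since $t\le t_1$ and
$$\prod_{l\ne j}\frac{l^2}{|l^2-j^2|}=\frac{2(K!)^2}{(K-j)!\,(K+j)!}\le2,$$
we have $|c_j|\le2tK^2/j^2$. Consequently
$$K|c_j|\le1,\qquad\sum_j|c_j|\le4tK^2\le1/K,\qquad K\sum_jc_j^2t_j\le2t. \tag{16}$$
In particular $|\mathcal L\lambda^l|\le2$ for all $l$. Let $g$ be either $F(\cdot,z;\omega)$ or $\partial_zF(\cdot,0;\omega)$. For large $n$, (F1) and (F2) give
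$$\sum_\omega\big|\mathcal L[g/\lambda]\big|\le4\sum_{l\ge K+2}7^l/l!\le n^{-2}. \tag{17}$$

**Step 3: Two pairs of priors.** Each point is assigned independently to a class. A class with intensity $\lambda$ and share $p$ has probability $tp/(Z\lambda)$, where $Z$ normalizes. In both constructions below, $1\le Z\le2$.

*Construction I* has the following classes.

| Class | Intensity | Share | Amplitude |
|---|---|---|---|
| light | $t$ | $1$ | $\delta$ |
| $j=1,\dots,K$ | $t_j$ | $1/K$ | $-\delta Kc_j$ |
| mask | $1$ | $1$ | $0$ |

Under prior 0 all points have type X, and we take $R_Q=R_P$. Under prior 1 all points have type Y. Both shifts are therefore exactly pure.

The two laws of the data at a point differ by $\mathbb EF(\lambda,z;\omega)=E_1(\omega)+E_2(\omega)$, where $E_1$ is the part linear in $z$. By construction $E_1=(t\delta/Z)\,\mathcal L[\partial_zF(\cdot,0;\omega)/\lambda]$, so (17) gives $\sum_\omega|E_1|\le tn^{-2}$. By (16), $\mathbb E[z^2\lambda^2]\le3\delta^2t^2$. Taylor's theorem and (F3) then give
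$$|E_2(\omega)|\le3\delta^2t^2\,b_\omega\,r^{(2-v)_+}3^{u+v}(v+1)^2.$$
The mask class ensures that both laws give $\omega$ probability at least
$$M_\omega=(t/2)\,e^{-2}(3/4)^{u+v}b_\omega.$$
For probabilities $p_0,p_1$, we have $(\sqrt{p_0}-\sqrt{p_1})^2\le\min\{|p_0-p_1|,\ (p_0-p_1)^2/(p_0+p_1)\}$. Use the first bound where $|E_1|\ge|E_2|$ and the second elsewhere. The squared Hellinger distance at one point is then at most
$$\sum_\omega\Big(2|E_1|+\frac{4E_2^2}{M_\omega}\Big)\le\frac{2t}{n^2}+Ct^3\delta^4\sum_{u,v}\frac{12^{u+v}(v+1)^4\,r^{v+2(2-v)_+}}{u!\,v!}\le\frac{2t}{n^2}+C't^3\delta^4r^2.$$
The points are independent and $kt\le n$. Under the hypothesis of (a), the two laws of the full data are thus within total variation $0.1$.

*Construction II* has a light class with intensity $t$ and share $1$, and classes $j=1,\dots,K$ with intensity $t_j$ and share $|c_j|$. Every amplitude is $\delta$. Under prior 0, the light class and the classes with $c_j<0$ have type X, and the others have type Y. Prior 1 reverses the types. The laws at one point differ by exactly $(t/Z)\,\mathcal L[F(\cdot,\delta;\omega)/\lambda]$. By (17), the laws of the full data are within total variation $1/n$.

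**Step 4: Separation.** Let
$$\Lambda=100n+\sum_i\lambda_i,\qquad S_1=\sum_i\lambda_i\sigma_i,\qquad S_2=\sum_{\text{type X}}\lambda_iz_i\sigma_i.$$
Markov's and Chebyshev's inequalities, with (16), show that under each of the four priors the following hold together with probability at least $0.95$:

- at least $k/4$ points are light;
- $\sum_i\lambda_i\le Ckt$ and $|S_1|+|S_2|\le C\sqrt n$;
- $\sum_{\text{not light}}\lambda_i|z_i|\le C\delta K^2kt^2\le C\delta kt/K$.

Work on this event. Then $\Lambda\asymp n$ and $|S_2|\le C\delta kt$. The density ratio at $x_i$ is $(1+\iota_iz_i\sigma_i)/(1+S_2/\Lambda)$, with $z_0=0$, and it lies in $[1/3,2]$ for large $n$. Direct calculation gives
$$\Delta_X=\frac{\rho}{\Lambda+S_2}\Big(\sum_{\text{type X}}\lambda_iz_i-\frac{S_1S_2}\Lambda\Big),\qquad\Big|\frac{S_1S_2}\Lambda\Big|\le\frac{C\delta kt}{\sqrt n}. \tag{18}$$
The light points contribute at least $\delta kt/4$ to $\sum_i\lambda_iz_i$. So for large $n$, prior 0 has $\Delta_X\ge c\eta$ in both constructions.

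A test with error probability at most $0.1$ at every pair on these events would have error at most $0.17$ under each prior in the Poisson experiment. This is impossible when the total variation distance is at most $0.1$. We apply this observation three times.

*(a)* In Construction I, prior 0 gives a pure $X$ shift with $\Delta\ge c\eta$. Prior 1 gives a pure $Y\mid X$ shift with $\Delta=\rho\sum_i\lambda_iz_i/\Lambda\ge c\eta$. No test separates them, so $\varepsilon^*\ge c\eta$.

*(b)* Under prior 1 of Construction II, no light point has type X. So (18) gives $|\Delta_X|\le C\eta/K$. Also
$$\int h^2\,dP_X\le\frac Cn\sum_{\text{not light}}\lambda_i\delta^2\le\frac{C'\delta^2K^2kt^2}n\le\chi^2,$$
so the pair is $\chi$-balanced. Suppose an honest interval had expected length at most a sufficiently small multiple of $\eta$ at all such pairs. The argument for (3) would turn it into a test separating the priors. Hence $W^*(\chi)\gtrsim\eta$.

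*(c)* In Construction II, the default shared distribution has density with respect to $P_X$ bounded above and below by positive constants. Moreover, $R_Q-R_P$ equals $\rho\delta$ at points of type Y and is zero at the other support points. Thus $\theta_Q-\theta_P\le C\eta/K$ under prior 0, and $\theta_Q-\theta_P\ge c\eta$ under prior 1. An estimator accurate to a sufficiently small multiple of $\eta$, with probability $0.9$ at all these pairs, would separate the priors. ∎
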